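\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Conductance distribution for the two-parameter generalized DMPK equation at large length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\gamma$-ensembles of random matrix theory were introduced as substitutes for the solution of the generalized DMPK equation, a model of three-dimensional disordered conductors. We analyze the equation itself, in its two-parameter form, with $N$ channels, level repulsion $0<\gamma\le1$ and dimensionless length $t$. Let $t\to\infty$ and $N\gamma\to\infty$, with $\gamma$ depending arbitrarily on $t$. We prove that, along subsequences, the conductance $g$ is either self-averaging or governed by one of five limit laws, which we identify. In the scaling of a three-dimensional insulator, $\gamma\propto1/t$ and $N\propto t^2$, the lowest levels become Poissonian and $\ln g$ follows the Gumbel law. Its variance is asymptotic to $\frac{\pi^2}{3}\langle-\ln g\rangle/\ln\langle-\ln g\rangle$, and its skewness tends to $1.1395\ldots$. In this scaling, the $\gamma$-ensemble proposed as an approximate solution does not reproduce $\ln g$ even to leading order.
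\end{abstract}

\section{Introduction}

A phase-coherent conductor with $N$ channels is described by levels $0\le x_1\le\dots\le x_N$. They determine the transmission eigenvalues $T_i$ and the conductance $g$ through
\[
\lambda_i=\sinh^2x_i,\qquad T_i=\frac1{1+\lambda_i},\qquad g=\sum_{i=1}^NT_i .
\]
In a thin wire, the joint probability density (jpd) of the levels obeys the Dorokhov--Mello--Pereyra--Kumar (DMPK) equation \cite{Dor,MPK,Bee}. An extension to three dimensions (3D), involving a matrix $K_{ij}$ of eigenvector correlations, was proposed in \cite{MK,MG}. On the basis of simulations of the Anderson model, this matrix was reduced in \cite{MMWK,MMW} to the two numbers $K_{11}$ and $\gamma=2K_{12}/K_{11}$. The result is the two-parameter generalized DMPK equation
\begin{equation}\label{gdmpk}
\frac{\partial p}{\partial t}=\frac12\sum_{i=1}^N\frac{\partial}{\partial x_i}\Big(\frac{\partial p}{\partial x_i}-p\,\frac{\partial\ln J}{\partial x_i}\Big),\qquad
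J=\prod_i\sinh2x_i\prod_{i<j}(\lambda_j-\lambda_i)^\gamma ,
\end{equation}
with no flux through the boundary and with all levels at $0$ when $t=0$. Here $t=K_{11}L_z/2l_e$, where $L_z$ is the length of the sample and $l_e$ is the mean free path. The values $\gamma=1,2,4$ give the usual DMPK equation. Our results concern the range $0<\gamma\le1$. For an insulating cube of side $L$, the parameters found in \cite{MMW} are $N\propto L^2$, $t\propto L$ and $\gamma\propto1/L$. A 3D insulator therefore corresponds to the limit
\begin{equation}\label{3d}
t\to\infty,\qquad \gamma t\to c_0\in(0,\infty),\qquad N\asymp t^2 .
\end{equation}

The main purpose of (\ref{gdmpk}) has been to explain why the conductance of a 3D insulator is not log-normal. By analogy with the exact solution for $\gamma=2$ \cite{BR}, the jpd was approximated in \cite{MMWK,MMW} by
\begin{equation}\label{ansatz}
\tilde p(\{x_i\})\propto\prod_ix_i(\sinh2x_i)^{1/2}e^{-x_i^2/2t}\prod_{i<j}(x_j^2-x_i^2)(\sinh^2x_j-\sinh^2x_i)^{\gamma/2}.
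\end{equation}
This log-gas with an additional interaction is the prototype of the $\gamma$-ensembles of Yadav, Alam, Muttalib and Wang \cite{YAMW}. They computed the density of a simplified version numerically, and they named the gap function and the spacing distribution as further goals. Douglas and Muttalib treated (\ref{gdmpk}) perturbatively. They reported a variance of $\ln g$ growing roughly like $\langle-\ln g\rangle^{2/3}$ \cite{DM1}. They later observed that the fitted power depends on the range, and found a skewness saturating near $1.1$ \cite{DM2}. For the Anderson model itself, the power $2/5$ was proposed on numerical grounds in \cite{SPO}.

The rigorous results on (\ref{gdmpk}) that we know of keep $\gamma$ fixed. They include the long-time behavior at fixed $N$ \cite{Sch}, Ohm's law in the classical symmetry classes \cite{BBD}, and the recent analysis of the determinantal case $\gamma=2$ \cite{WW}. In this work we determine the conductance distribution in the limit (\ref{3d}). We write $\E$ or $\langle\cdot\rangle$ for the average. The value $N=\infty$, defined as a monotone limit in Section \ref{sec:2}, is allowed in Theorems \ref{thm:3d} and \ref{thm:all}.

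\begin{theorem}\label{thm:3d}
In (\ref{gdmpk}), let $t\to\infty$ with $\gamma t\to c_0\in(0,\infty)$ and $N\gamma\ge t^\epsilon$ for some fixed $\epsilon>0$. Put $l_t=\ln(t/2\pi c_0^2)$ and define $\mathcal G_t$ by
\[
\ln g=-2t+2\sqrt{t\,l_t}+2\sqrt{t/l_t}\;\mathcal G_t .
\]
Then $\mathcal G_t$ converges, in distribution and with all moments, to the Gumbel law with distribution function $\exp(-e^{-\rho})$. In particular,
\[
\Var(\ln g)\sim\frac{\pi^2}{3}\,\frac{\langle-\ln g\rangle}{\ln\langle-\ln g\rangle},\qquad
\frac{\langle(\ln g-\langle\ln g\rangle)^3\rangle}{\Var(\ln g)^{3/2}}\to\frac{12\sqrt6\,\zeta(3)}{\pi^3}=1.1395\ldots
\]
\end{theorem}

Thus (\ref{gdmpk}) does predict a law different from the log-normal one, and the limiting skewness is close to the value in \cite{DM2}. The variance is sublinear in the mean, but it is not asymptotic to a fractional power.

Theorem \ref{thm:3d} is part of a description of the whole large-$t$ phase diagram. Define
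\[
m=\Big(\frac\pi2\Big)^{3/2}\frac{e^{-t/2}}{\gamma\,t^{3/2}} .
\]
When $\gamma\sqrt{2\pi t}<1$, let $y_*$ be the unique solution in $(0,t)$ of the first equation below, and set
\begin{equation}\label{ystar}
\frac{y_*}{t}\,e^{-(t-y_*)^2/2t}=\gamma\sqrt{2\pi t},\qquad \alpha=\frac{t-y_*}{2t},\qquad z_*=\frac{e^{2y_*}}4 .
\end{equation}
For $0<\kappa<\infty$, let $\Xi$ be Brownian motion in $\{\Xi_1\le\dots\le\Xi_n\}$ with normal reflection, started at $0$, with drift $\kappa(i-1)$ in the $i$th coordinate. Let $F_{\kappa,n}$ be the distribution function of $\Xi_1(1)$.

\begin{theorem}\label{thm:all}
In (\ref{gdmpk}), let $t\to\infty$, with $\gamma\in(0,1]$ and $N$ depending on $t$ in such a way that $N\gamma\to\infty$. The Laplace transforms below converge for every $\xi>0$.
\begin{enumerate}
\item[(i)] If $m\to\infty$, then $g/m\to1$ in probability.
\item[(ii)] If $m\to m_0\in(0,\infty)$, then $g$ has an infinitely divisible limit:
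\[
\E e^{-\xi g}\to\exp\Big(-\frac{2m_0}{\pi^2}\int_0^1(1-e^{-\xi T})\,\mathbf K(\sqrt{1-T})\,\frac{dT}{T^{3/2}}\Big),
\]
where $\mathbf K(k)$ is the complete elliptic integral of the first kind with modulus $k$.
\item[(iii)] If $m\to0$ and $\sqrt{\ln(1/\gamma)/2t}\to\alpha_0>0$, then $\alpha_0\le\frac12$ and $z_*g$ has a stable limit:
\[
\E e^{-\xi z_*g}\to\exp\Big(-\frac{\sqrt\pi\,\Gamma(1-\alpha_0)}{2\,\Gamma(\frac32-\alpha_0)\Gamma(1+\alpha_0)}\,\xi^{\alpha_0}\Big).
\]
\item[(iv)] If $\ln(1/\gamma)/t\to0$ and $\gamma\sqrt t\to0$, then $\alpha\ln(z_*g)$ converges to the Gumbel law. The points $2\alpha(x_i-y_*)$ converge to a Poisson process of intensity $e^\rho d\rho$, in the sense of joint convergence of the numbers of points in half-lines $(-\infty,\rho]$.
\item[(v)] If $\gamma\sqrt t\to\kappa\in(0,\infty]$, then $-(\ln g+2t)/(2\sqrt t)$ converges in distribution. For $\kappa<\infty$, the limit is the weak limit of $F_{\kappa,n}$ as $n\to\infty$, which exists. For $\kappa=\infty$, the limit is standard normal.
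\end{enumerate}
Every such sequence of parameters has a subsequence that falls under one of these cases.
\end{theorem}

Case (iv) contains (\ref{3d}), and it gives the gap function and the spacings of the levels that carry the current. The probability of no level below $y_*+\rho/2\alpha$ tends to $\exp(-e^\rho)$. The spacings $2\alpha(x_{k+1}-x_k)$ become independent exponential variables with means $1/k$. We also show that (\ref{ansatz}) cannot replace (\ref{gdmpk}) in this regime.

\begin{proposition}\label{prop:ansatz}
In the limit (\ref{3d}), $-\ln g/2t$ tends to $1$ in probability under (\ref{gdmpk}), but not under (\ref{ansatz}).
\end{proposition}

The proofs use no formula for the jpd. The first step bounds a transform of the mean level density from both sides by the solution for a single channel. Generating functions of this type were used for the DMPK equation by Rejaei \cite{Rej}. The viscous Burgers equation behind the bounds is familiar from weakly repelling Dyson Brownian motion \cite{ABG} and from ranked diffusions \cite{LD,FLMS}, of which $\Xi$ is an example. The second step shows that the distance to a system of independent channels is controlled by first moments alone. It relies on the fact that the heat flow on the hyperbolic plane preserves radial log-subharmonic functions. Poisson edge statistics are known for equilibrium log-gases at high temperature \cite{AD,Lam}. Stable laws like those in (iii) are known for sums of independent random exponentials \cite{BBM}.

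Section \ref{sec:2} sets up the diffusion and recalls the case $N=1$. Sections \ref{sec:3} and \ref{sec:4} carry out the two steps. Theorem \ref{thm:all} is proved in Section \ref{sec:5}, and Theorem \ref{thm:3d} and Proposition \ref{prop:ansatz} in Section \ref{sec:6}. The single-channel estimates are proved in the Appendix. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{The diffusion and the problem for $N=1$}\label{sec:2}

Equation (\ref{gdmpk}) is the forward equation of
\begin{equation}\label{sde}
dx=dB+b(x)\,dt,\qquad
b_i(x)=\coth2x_i+\frac\gamma2\sum_{j\ne i}\big[\coth(x_i-x_j)+\coth(x_i+x_j)\big],
\end{equation}
with $x(0)=0$, where $B$ is a standard Brownian motion and $b=\frac12\nabla\ln J$. The function $-\ln J$ is a sum of convex functions of linear forms, each of which blows up on a wall. For such potentials, (\ref{sde}) has a unique strong solution in the closed chamber, with no reflection term. The solution spends zero time on the boundary, and $\int_0^t|b|\,ds<\infty$; see \cite{CL} and \cite[Theorems 1 and 4, Proposition 5]{Lep}. By the solution of (\ref{gdmpk}) we mean the law of $x(t)$.

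The next lemma collects two standard consequences of convexity; see \cite{BGL} for inequalities of type (b).

\begin{lemma}\label{lem:mono}
(a) If $n\le N$ and the systems with $n$ and $N$ channels use the same $B_1,\dots,B_n$, then $x_i^{(N)}(t)\le x_i^{(n)}(t)$ for all $i\le n$.

(b) If $F$ is $C^1$ with bounded gradient, then $\Var F(x(s))\le s\,\E|\nabla F(x(s))|^2$.
\end{lemma}

\begin{proof}
In the open chamber, the Jacobian of $b$ is negative semidefinite and has nonnegative off-diagonal entries. Integrating it along a segment gives
\begin{equation}\label{dissip}
(x-x')\cdot(b(x)-b(x'))\le0,\qquad (x-x')_+\cdot(b(x)-b(x'))\le0 .
\end{equation}
The levels with $j>n$ contribute negative terms to $b_i$ for $i\le n$. Hence $\sum_{i\le n}(x_i^{(N)}-x_i^{(n)})_+^2$ is nonincreasing, which proves (a).

By the first inequality in (\ref{dissip}), replacing $B$ by $B+h$ moves $x(s)$ by at most $\int_0^s|\dot h|\le\sqrt s\,\|\dot h\|_{L^2}$. So the Malliavin derivative of $x(s)$ has operator norm at most $\sqrt s$. Now (b) follows from the chain rule and the Gaussian Poincar\'e inequality.
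\end{proof}

By (a), each $x_i$ decreases and $g$ increases with $N$. The limits define the case $N=\infty$, and (\ref{meang}) below shows that $\E g$ remains finite. For fixed $t$ and $\gamma$, the law of $g$, the moments of $\ln g$ and the numbers of levels below given points converge as $N\to\infty$. By a diagonal argument it suffices to prove the theorems for finite $N$, which we assume from now on.

We regard a function of one level as a function of $x$, $\lambda$ or $T$, as convenient. For $N=1$ we denote the process by $X_t$ and its semigroup by $P_t$. Its generator is
\[
\cH=\tfrac12\partial_x^2+\coth2x\,\partial_x=2\partial_\lambda\,\lambda(1+\lambda)\partial_\lambda=2T^2\partial_T(1-T)\partial_T .
\]
This is the radial part of twice the Laplacian of the hyperbolic plane, with $2x$ the distance to the origin. Let $[h]_{ij}$ be the average of $h$ over $[\lambda_i,\lambda_j]$ with respect to $d\lambda$. The generator of (\ref{sde}) is
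\[
\cL=\sum_i\cH_i+2\gamma\sum_{i<j}\frac{\lambda_i(1+\lambda_i)\partial_{\lambda_i}-\lambda_j(1+\lambda_j)\partial_{\lambda_j}}{\lambda_i-\lambda_j},
\]
so that
\begin{align}
\cL\sum_i\psi(x_i)&=\sum_i\cH\psi(x_i)+\gamma\sum_{i<j}[\cH\psi]_{ij},\label{gensum}\\
\cL\prod_if(x_i)&=\prod_if(x_i)\,\Big(\sum_i\frac{\cH f}{f}(x_i)+\gamma\sum_{i<j}[\cH\ln f]_{ij}\Big).\label{genprod}
\end{align}
Our test functions are smooth functions of $T\in[0,1]$ and their images under $P_r$. These are smooth radial functions on the hyperbolic plane with bounded derivatives, so It\^o's formula yields true martingales.

Let $p_t(\lambda)$ be the density of $\sinh^2X_t$ for $X_0=0$, and let $Q(z,t)=\int_0^zp_t(\lambda)\,d\lambda$. McKean's formula for the hyperbolic heat kernel \cite{McK} reads
\begin{equation}\label{mckean}
p_t(\sinh^2x)=\int_x^\infty\frac{\nu_t(u)\,du}{2\sinh u\sqrt{\sinh^2u-\sinh^2x}},\qquad
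\nu_t(u)=\frac ut(1-e^{-2u})\frac{e^{-(t-u)^2/2t}}{\sqrt{2\pi t}} .
\end{equation}
Equivalently, $\sinh^2X_t$ has the law of $(1-V^2)\sinh^2R$, where $R$ has density $\nu_t$ and $V$ is independent and uniform on $[0,1]$. The kernel $p_t$ is decreasing in $\lambda$, and (\ref{mckean}) gives $p_t(0)\le e^{-t/2}/2t$. We write $\bar\Phi$ for the upper tail of the standard normal law.

\begin{lemma}\label{lem:one}
Let $z=\sinh^2y$ with $y>0$, and put $v=1-y/t$ and $\ell=v^2t/2$.
\begin{enumerate}
\item[(a)] $Q(z,t)\le\bar\Phi(v\sqrt t)$.
\item[(b)] For $t\ge1$ we have $0\le-\partial_t\ln Q(z,t)\le v_++3/\sqrt t$, and hence $|\partial_tQ|\le4/\sqrt t$.
\item[(c)] As $t\to\infty$, $2p_t(\lambda)/(\gamma m)\to{}_2F_1(\frac12,\frac12;1;-\lambda)$, locally uniformly in $\lambda\ge0$.
\item[(d)] If $y<t$, $y\to\infty$ and $\ell\to\infty$, then
\[
Q(z,t)\sim A(v)\,\frac yt\,\frac{e^{-\ell}}{v\sqrt{2\pi t}},\qquad A(v)=\int_0^1(1-V^2)^{-v/2}\,dV .
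\]
\item[(e)] If the test function $\psi$ is decreasing in $x$ and $0\le\psi\le1$, then $(\partial_xP_r\psi)^2\le P_r\psi/r$.
\end{enumerate}
\end{lemma}

We also need the dual process in the sense of Siegmund \cite{Sie}. Let $Z$ be the diffusion on $[0,\infty)$ with generator
\[
\cA=2z(1+z)\partial_z^2 ,
\]
absorbed at $0$. It is a nonnegative local martingale and does not explode. We write $\E_z$ and $\PP_z$ when it starts from $z$. If $Z=\sinh^2Y$, then $dY=dB-\coth(2Y)\,dt$ before absorption. Therefore
\begin{equation}\label{dualexp}
\E_z[e^{\theta Y_r};Z_r>0]\le e^{\theta(y-r)+\theta^2r/2},\qquad\theta\ge0 .
\end{equation}
Integrating $\partial_tp_t=\cH p_t$ gives $\partial_tQ=\cA Q$. Since $Q$ is bounded and $Q(z,0+)=\mathbf 1_{z>0}$, It\^o's formula gives
\begin{equation}\label{dual}
\E_zQ(Z_r,s)=Q(z,r+s),\qquad \PP_z(Z_r>0)=Q(z,r).
\end{equation}

\section{Level density}\label{sec:3}

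We study the level density through the quantities
\[
\phi_z=\ln(1+zT),\qquad W(z,t)=\sum_i\phi_z(x_i(t)),\qquad w=\E W,\qquad U=e^{-\gamma W/2}.
\]
From now on $\tau=(2/N\gamma)^{1/2}$, and a prime on a time means multiplication by $1-\gamma/2$. Thus $t'=(1-\gamma/2)t$.

\begin{proposition}\label{prop:density}
For all $N$, $0<\gamma\le1$, $z\ge0$ and $0<s<t$,
\begin{gather}
\frac2\gamma(1-\tau)\,Q(z,t+\tau)\le w(z,t)\le-\frac{2-\gamma}{\gamma}\ln\big(1-Q(z,t')\big),\label{wbounds}\\
1-Q(z,t-s)-\frac{\gamma^2}2\int_s^t\E g(u)\,du\le\E U(z,t)\le\E_z(1+Z_t)^{-N\gamma/2}.\label{Ubounds}
\end{gather}
\end{proposition}

\begin{proof}
Put $a_i=(1+z+\lambda_i)^{-1}$. Then $\partial_zW=\sum a_i$ and $\partial_z^2W=-\sum a_i^2$. Differentiation gives
\begin{equation}\label{intertwine}
\cH\phi_z=\cA\phi_z=-\frac{2z(1+z)}{(1+z+\lambda)^2},
\end{equation}
and hence $[\cH\phi_z]_{ij}=-2z(1+z)a_ia_j$. By (\ref{gensum}),
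\begin{equation}\label{LW}
\cL W=z(1+z)\big[(2-\gamma)\partial_z^2W-\gamma(\partial_zW)^2\big].
\end{equation}
All terms here are bounded continuous functions of the levels, locally uniformly in $z$. So $w$ and $\E U$ are $C^2$ in $z$ and $C^1$ in $t$.

Average (\ref{LW}) and use $\E(\partial_zW)^2\ge(\partial_zw)^2$. The function $h=e^{-\gamma w/(2-\gamma)}$ then satisfies $\partial_th\ge(1-\gamma/2)\cA h$. Hence $h(Z_{r'},t-r)$, $0\le r\le t$, is a bounded supermartingale. Since $h\ge0$ and $h(0,\cdot)=1$, we get $h(z,t)\ge\PP_z(Z_{t'}=0)$. By (\ref{dual}), this is the upper bound in (\ref{wbounds}).

Next, $|\nabla_xW|^2=4z^2\sum(1-T_i)a_i^2$. Together with (\ref{LW}), this gives
\[
\cL U=\cA U-\frac{\gamma^2}2\,U\sum_i\frac{zT_i^2}{1+zT_i}.
\]
The subtracted term lies between $0$ and $\gamma^2g/2$. Applying It\^o's formula along $Z$ to the function $\bar U=\E U$, we obtain
\[
0\le\E_z\bar U(Z_{t-s},s)-\bar U(z,t)\le\frac{\gamma^2}2\int_s^t\E g(u)\,du,\qquad 0\le s\le t.
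\]
Since $\bar U(0,s)=1$ and $\bar U(z,0)=(1+z)^{-N\gamma/2}$, both bounds in (\ref{Ubounds}) follow.

For the lower bound in (\ref{wbounds}) we may assume $\tau<1$. The function $1-(1+z)^{-1/\tau^2}$ is increasing and concave. By Bernoulli's inequality it is at least $1-\tau$ at $z=2\tau$. Hence
\[
1-(1+z)^{-N\gamma/2}\ge(1-\tau)\min(1,z/2\tau)\ge(1-\tau)Q(z,\tau),
\]
where we used $p_\tau\le1/2\tau$. Now (\ref{Ubounds}) and (\ref{dual}) give $\gamma w/2\ge1-\E U\ge(1-\tau)Q(z,t+\tau)$.
\end{proof}

Dividing (\ref{wbounds}) by $z$ and letting $z\to0$, we obtain bounds on the mean conductance:
\begin{equation}\label{meang}
\frac2\gamma(1-\tau)\,p_{t+\tau}(0)\le\E g\le\frac{2-\gamma}\gamma\,p_{t'}(0)\le\frac{2e^{-t/4}}{\gamma t}.
\end{equation}

\section{Level correlations}\label{sec:4}

Fix $0<s<t$ and put $r=t-s$. We compare the true evolution with the one in which the interaction is switched off at time $s$. For a test function $\psi$, define
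\[
\Lambda[\psi]=\E\sum_i\psi(x_i(t)),\qquad D[\psi]=\E\sum_iP_r\psi(x_i(s))-\Lambda[\psi].
\]
Applying (\ref{gensum}) to $P_{t-u}\psi$ at time $u$ gives
\begin{equation}\label{deficit}
D[\psi]=\gamma\int_s^t\E\sum_{i<j}\big[P_{t-u}(-\cH\psi)\big]_{ij}\,du .
\end{equation}
Thus $D[\psi]$ is a positive linear functional of $-\cH\psi$. The next lemma shows that this difference of first moments controls the effect of the interaction on a multiplicative statistic.

\begin{lemma}\label{lem:product}
Let $\varphi\ge0$ be a smooth function of $T\in[0,1]$ with $\cH\varphi\le0$. Put $f=e^{-\varphi}$ and $\psi=1-f$. Then
\[
0\le\E\prod_if(x_i(t))-\E\prod_iP_rf(x_i(s))\le D[\psi].
\]
\end{lemma}

\begin{proof}
Put $f_u=P_{t-u}f$. We first show that $\cH\ln f_u\ge0$. View $f$ as a function of the hyperbolic distance $d$, and let $k$ be the kernel of $P_{t-u}$ on the plane. Any point $q$ can be exchanged with the origin $o$ by an isometry. Hence
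\[
f_u(q)=\int k(d(q,q'))\,f(d(q',o))\,dq'=\int f(d(q,q'))\,k(d(q',o))\,dq' .
\]
So $f_u$ is an average of translates of $f$. Each translate satisfies $\Delta f\ge|\nabla f|^2/f$, because $\ln f$ is subharmonic. This inequality survives averaging, since $|\nabla f|^2/f$ is jointly convex in $(f,\nabla f)$. This proves the claim.

Integrating $\cH\ln f_u\ge0$ from $\lambda=0$ shows that $f_u$ is increasing in $\lambda$. Also $f_u\le1$. For $\lambda\in[\lambda_i,\lambda_j]$ we therefore have
\[
0\le\Big(\prod_kf_u(x_k)\Big)\,\cH\ln f_u(\lambda)\le f_u(\lambda)\,\cH\ln f_u(\lambda)\le\cH f_u(\lambda)=P_{t-u}(-\cH\psi)(\lambda).
\]
By (\ref{genprod}), the drift of $\prod_kf_u(x_k(u))$ lies between $0$ and $\gamma\sum_{i<j}[P_{t-u}(-\cH\psi)]_{ij}$. Integrate over $u\in[s,t]$ and use (\ref{deficit}).
\end{proof}

The basic example is $\varphi=\xi T$, for which $\cH\varphi=-2\xi T^2$ and $\prod f=e^{-\xi g}$. We write $\psi_\xi=1-e^{-\xi T}$, $\Lambda(\xi)=\Lambda[\psi_\xi]$ and $D(\xi)=D[\psi_\xi]\ge0$. Frullani's integral $\phi_z=\int_0^\infty e^{-\xi/z}\psi_\xi\,d\xi/\xi$ gives
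\begin{equation}\label{frullani}
w(z,t)=\int_0^\infty e^{-\xi/z}\Lambda(\xi)\frac{d\xi}\xi,\qquad D[\phi_z]=\int_0^\infty e^{-\xi/z}D(\xi)\frac{d\xi}\xi .
\end{equation}

Now let $t\to\infty$ and $N\gamma\to\infty$. Let $z=\sinh^2y$ depend on $t$, with $0<y<t$, and put $v=1-y/t$ and $\ell=v^2t/2$ as before. We call $z$ \emph{admissible} if $\ell\to\infty$ and, for large $t$,
\begin{equation}\label{admissible}
e^{-2\ell}\le\gamma\sqrt t\le e^{-\ell/2},\qquad Q(z,t)\ge\ell^{-4}e^{-\ell}.
\end{equation}

\begin{proposition}\label{prop:poisson}
Let $z$ be admissible. Choose $s=t/\sqrt\ell$, and put $\eta=\tau+e^{-\sqrt\ell/4}$.
\begin{enumerate}
\item[(a)] We have
\[
w(z,t)=\frac2\gamma Q(z,t)\,(1+O(\eta)),\qquad\int_0^zD(\xi)\frac{d\xi}\xi\le C\eta\,w(z,t).
\]
\item[(b)] Let $f$ and $\psi$ be as in Lemma \ref{lem:product}, possibly depending on $t$, with $\psi\le C_0zT$ for a fixed $C_0\ge1$. Then
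\[
\Big|\E\prod_if(x_i(t))-e^{-\Lambda[\psi]}\Big|\le3D[\psi]+o(1)\,(1+\Lambda[\psi]).
\]
\item[(c)] For large $t$ and all $\xi>0$, $\ \E e^{-\xi g}\le D(\xi)+5/\Lambda(\xi)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Note that $s/r\to0$, $v^2s=2\sqrt\ell$, and $\gamma sv=\gamma\sqrt{2t}\le\sqrt2\,e^{-\ell/2}$.

(a) By (\ref{wbounds}) and Lemma \ref{lem:one}(b), $w(z,t)\ge\frac2\gamma Q(z,t)(1-C\tau)$.

For the opposite direction, take $X$ and $Z$ independent. By (\ref{intertwine}), whose terms are bounded, the expectation of $\phi_{Z_u}(X_{r-u})$ does not depend on $u$. Thus $P_r\phi_z=\E_z\phi_{Z_r}$. With $\Theta(q)=-\ln(1-q)-q$, equations (\ref{wbounds}) and (\ref{dual}) give
\begin{equation}\label{upper}
w(z,t)+D[\phi_z]=\E_zw(Z_r,s)\le\frac2\gamma\Big(Q(z,t-\gamma s/2)+\E_z\Theta\big(Q(Z_r,s')\big)\Big).
\end{equation}
By Lemma \ref{lem:one}(b), $Q(z,t-\gamma s/2)=Q(z,t)(1+O(\gamma sv))$.

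To bound the last term we use
\[
\Theta\big(Q(\sinh^2u,s')\big)\le Ce^{v(u-s')+v^2s'/4},\qquad u>0 ,
\]
which follows from Lemma \ref{lem:one}(a). Indeed, for $u\le s'$ we have $Q\le\frac12$, so $\Theta(Q)\le Q^2\le e^{-(s'-u)^2/s'}$, and we complete the square. For $u>s'$ we have $\Theta(Q)\le C(1+(u-s')^2/s')$, and $1/s'\le v^2$. Since $\Theta(0)=0$, (\ref{dualexp}) now gives
\[
\E_z\Theta\big(Q(Z_r,s')\big)\le Ce^{v(y-r-s')+v^2r/2+v^2s'/4}\le Ce^{-\ell-\sqrt\ell/2}\le Ce^{-\sqrt\ell/4}\,Q(z,t).
\]
So the right side of (\ref{upper}) is at most $\frac2\gamma Q(z,t)(1+C\eta)$. Since $D[\phi_z]\ge0$, both assertions follow from this, the lower bound on $w$, and (\ref{frullani}).

(b) Put $\psi_r=P_r\psi$ and $S=\sum_i\psi_r(x_i(s))$, so that $\E S=\Lambda[\psi]+D[\psi]$. By Lemmas \ref{lem:mono}(b) and \ref{lem:one}(e),
\begin{equation}\label{varS}
\Var S\le\frac sr\,\E S .
\end{equation}
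We have the elementary inequalities
\[
0\le e^{-S}-\prod_i\big(1-\psi_r(x_i(s))\big)\le\sum_i\psi_r(x_i(s))^2,\qquad 0\le\E e^{-S}-e^{-\E S}\le\tfrac12\Var S ,
\]
and $|e^{-\E S}-e^{-\Lambda[\psi]}|\le D[\psi]$. In view of Lemma \ref{lem:product}, it remains to show that $\E\sum\psi_r(x_i(s))^2=o(1)(1+\E S)$.

Since $\psi\le1$ and $zT\le e^{2(y-x)}$, we have $\psi\le C_0e^{v(y-x)/2}$. A single channel started at $x$ satisfies $X_r\ge x+r+B_r$. Hence, for $x\ge d:=s-vt/2$,
\[
\psi_r(x)\le C_0e^{v(y-x-r)/2+v^2r/8}\le C_0e^{-\ell/4}.
\]
The levels with $x_i(s)\ge d$ therefore contribute $o(1)\E S$.

If $d\le0$, there are no other levels. If $d>0$, put $z_1=\sinh^2(s-vt/4)$. Each level below $d$ contributes at least $2\ln\cosh(vt/4)\ge\sqrt t$ to $W(z_1,s)$, for large $t$. Also $s'-(s-vt/4)\ge vt/8$. By (\ref{wbounds}), Lemma \ref{lem:one}(a) and (\ref{admissible}), the mean number of such levels is at most
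\[
\frac{C}{\gamma\sqrt t}\,e^{-(vt/8)^2/2s}\le Ce^{2\ell-\ell^{3/2}/64}\to0 .
\]

(c) Take $\psi=\psi_\xi$. Lemma \ref{lem:product} gives $\E e^{-\xi g}\le D(\xi)+\E e^{-S}$. The bound (\ref{varS}) holds for every $\xi$. With Chebyshev's inequality it gives $\E e^{-S}\le e^{-\E S/2}+4/\E S\le5/\Lambda(\xi)$.
\end{proof}

\section{Results for $t\to\infty$}\label{sec:5}

We now prove Theorem \ref{thm:all}. Its last assertion follows by passing to a subsequence along which $m$, $\ln(1/\gamma)/t$ and $\gamma\sqrt t$ have limits in $[0,\infty]$.

Cases (i)--(iii) rest on the following criterion. Suppose that $z_0\zeta$ is admissible for each fixed $\zeta>0$, and that
\begin{equation}\label{criterion}
w(z_0\zeta,t)\to\int_0^\infty e^{-\xi/\zeta}\Lambda_0(\xi)\frac{d\xi}\xi<\infty
\end{equation}
for a continuous function $\Lambda_0\ge0$. Then $\E e^{-\xi z_0g}\to e^{-\Lambda_0(\xi)}$ for all $\xi>0$.

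To see this, apply the continuity theorem for Laplace transforms to (\ref{frullani}). Since $\Lambda$ is increasing, it gives $\Lambda(z_0\xi)\to\Lambda_0(\xi)$. Now fix $\zeta$ and use Proposition \ref{prop:poisson} with $z=z_0\zeta$. By part (a), every subsequence has a further subsequence along which $D(z_0\xi)\to0$ for almost all $\xi<\zeta$. Part (b) gives the convergence for these $\xi$. Monotonicity in $\xi$ extends it to all $\xi<\zeta$, and $\zeta$ is arbitrary.

\paragraph{Cases (i) and (ii).}
Here $\gamma t\to0$, so $\E g\sim m$ by (\ref{meang}) and Lemma \ref{lem:one}(c). Since $(\partial_xT)^2=4T^2(1-T)\le T$, Lemma \ref{lem:mono}(b) gives $\Var g\le t\,\E g$. This settles (i) when $m\ge t^2$, so we may assume $c\le m\le t^2$.

Take $z_0=1/m$ in (i) and $z_0=1$ in (ii). For $z=z_0\zeta$ we have $\ell=t/2+O(1)$ and $\gamma\sqrt t\asymp e^{-t/2}/(mt)$. By Lemma \ref{lem:one}(c), $Q(z,t)\asymp zt^{-3/2}e^{-t/2}$. Thus $z$ is admissible, and $w\sim2Q/\gamma$. In case (i) we get $w\to\zeta$, which is (\ref{criterion}) with $\Lambda_0(\xi)=\xi$.

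In case (ii) we get $w\to m_0\int_0^\zeta{}_2F_1(\frac12,\frac12;1;-\lambda)\,d\lambda$. Let $T_0$ be the product of two independent arcsine variables on $[0,1]$. Its moments are $((\frac12)_k/k!)^2$, so the hypergeometric function equals $\E(1+\lambda T_0)^{-1}$. The limit of $w$ is therefore $m_0\E[\ln(1+\zeta T_0)/T_0]$, and (\ref{criterion}) holds with $\Lambda_0(\xi)=m_0\E[(1-e^{-\xi T_0})/T_0]$. The density of $T_0$ is
\[
\frac1{\pi^2\sqrt T}\int_T^1\frac{du}{\sqrt{u(1-u)(u-T)}}=\frac{2\,\mathbf K(\sqrt{1-T})}{\pi^2\sqrt T},
\]
which gives the stated formula.

\paragraph{The scale in cases (iii) and (iv).}
In both cases $m\to0$ and $\gamma\sqrt t\to0$. Equation (\ref{ystar}) can be written as $y_*e^{y_*-y_*^2/2t}=\pi^2/2m$, so $y_*\to\infty$. Put $\ell_*=(t-y_*)^2/2t=2\alpha^2t$. Then $\ell_*\to\infty$, since otherwise (\ref{ystar}) would contradict $\gamma\sqrt t\to0$. Either $y_*\ge t/2$ or $\ell_*\ge t/8$, so $y_*/t\ge1/(8\ell_*)$ for large $t$. Hence
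\[
\ln\frac1{\gamma\sqrt t}=\ell_*+O(\ln\ell_*).
\]
It follows that $\alpha\to\alpha_0\le\frac12$ in case (iii), and $\alpha\to0$ in case (iv).

Let $z_\rho=z_*e^{\rho/\alpha}$, where $\rho$ is bounded in case (iii), and $|\rho|\le\sqrt{\ell_*}$ in case (iv). For $z=z_\rho$ we have
\[
y=y_*+\frac\rho{2\alpha}+o(1)\sim y_*,\qquad v\sim2\alpha,\qquad \ell=\ell_*-\rho+\frac{\rho^2}{4\ell_*}+o(1).
\]
Lemma \ref{lem:one}(d) gives $Q\ge c\,\ell^{-3/2}e^{-\ell}$, so $z_\rho$ is admissible. The same lemma, Proposition \ref{prop:poisson}(a) and (\ref{ystar}) give, uniformly in these ranges of $\rho$,
\begin{equation}\label{wscale}
\alpha\,w(z_\rho,t)\sim A(2\alpha)\,e^{\rho-\rho^2/4\ell_*}.
\end{equation}

\paragraph{Case (iii).}
By (\ref{wscale}), $w(z_*\zeta,t)\to A(2\alpha_0)\zeta^{\alpha_0}/\alpha_0$. This is (\ref{criterion}) with $\Lambda_0(\xi)=A(2\alpha_0)\xi^{\alpha_0}/\Gamma(1+\alpha_0)$. Evaluating the beta integral $A(2\alpha_0)$ gives the result.

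\paragraph{Case (iv).}
The function $\Lambda$ is increasing and concave, with $\Lambda(0)=0$. Hence (\ref{frullani}) implies
\begin{equation}\label{tauber}
\Lambda(z_\rho)\le e\,\alpha\,w(z_{\rho+1},t),\qquad
\Big|\alpha\,w(z_\rho,t)-\int_{-\infty}^\rho\Lambda(z_\sigma)\,d\sigma\Big|\le\alpha\,\Lambda(z_\rho)
\end{equation}
for every real $\rho$. Since $\alpha\to0$ and $A(0)=1$, (\ref{wscale}) and (\ref{tauber}) give
\begin{equation}\label{intLambda}
\int_{-\infty}^\rho\Lambda(z_\sigma)\,d\sigma\sim e^{\rho-\rho^2/4\ell_*},\qquad\text{uniformly for }|\rho|\le\sqrt{\ell_*}-1 .
\end{equation}
By monotonicity, $\Lambda(z_\rho)\to e^\rho$ locally uniformly.

Fix $\bar\rho$ and apply Proposition \ref{prop:poisson} with $z=z_{\bar\rho}$. By part (a), $\int_{-\infty}^{\bar\rho}D(z_\rho)\,d\rho\to0$. Passing to a subsequence, we have $D(z_\rho)\to0$ for all $\rho$ in a set $I$ of full measure in $(-\infty,\bar\rho)$. Put $G=\alpha\ln(z_*g)$. For $\rho\in I$, part (b) gives
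\[
\E\exp\big(-e^{(\rho+G)/\alpha}\big)=\E e^{-z_\rho g}\to\exp(-e^\rho).
\]
Since $\alpha\to0$ and $\bar\rho$ is arbitrary, $\PP(G\le-\rho)\to\exp(-e^\rho)$ for all $\rho$. This is the Gumbel law.

For the point process, let $\cN(\rho)=\#\{i:z_\rho T_i\ge1\}$. This counts the points $-\alpha\ln(z_*T_i)$ in $(-\infty,\rho]$, and these points differ from $2\alpha(x_i-y_*)$ by at most $\alpha\ln4$. We have $|\mathbf 1_{\xi T\ge1}-\psi_\xi|\le C(\psi_\xi-\psi_{\xi/2})$. Therefore
\begin{equation}\label{indicator}
\E\sum_i\big|\mathbf 1_{z_\rho T_i\ge1}-\psi_{z_\rho}(x_i)\big|\le C\big(\Lambda(z_\rho)-\Lambda(z_{\rho-\alpha\ln2})\big)\to0 ,
\end{equation}
and in particular $\E\cN(\rho)\to e^\rho$.

Fix $\rho_1,\dots,\rho_k\in I$ and $\theta_1,\dots,\theta_k\ge0$. Take $\varphi=\sum_j\theta_j\psi_{z_{\rho_j}}$ and $\psi=1-e^{-\varphi}$. A direct computation gives
\[
-\cH\psi_\xi=2T^2\xi e^{-\xi T}\big(1+(1-T)\xi\big)\ge\tfrac12(\partial_x\psi_\xi)^2 .
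\]
Hence $\cH\varphi\le0$, and
\[
0\le-\cH\psi=e^{-\varphi}\big(-\cH\varphi+\tfrac12(\partial_x\varphi)^2\big)\le C\sum_j\big(-\cH\psi_{z_{\rho_j}}\big).
\]
By (\ref{deficit}), $D[\psi]\to0$. Also $\psi\le\varphi\le Cz_{\bar\rho}T$. Proposition \ref{prop:poisson}(b) and (\ref{indicator}) now yield
\[
\E e^{-\sum_j\theta_j\cN(\rho_j)}\to\exp\Big(-\int\big(1-e^{-\sum_j\theta_j\mathbf 1_{\rho\le\rho_j}}\big)e^\rho\,d\rho\Big).
\]
Monotonicity of $\cN$ extends this to arbitrary $\rho_j$ and absorbs the shift by $\alpha\ln4$. This proves (iv).

\paragraph{Case (v).}
Couple the system to the one with a fixed number $n$ of channels, as in Lemma \ref{lem:mono}(a). If $\kappa=\infty$, take $n=1$. In that case $\Xi$ is a standard Brownian motion and $F_{\infty,1}$ is the normal distribution function.

We first show that $\hat x(u)=(x^{(n)}(tu)-tu\mathbf 1)/\sqrt t$, $0\le u\le1$, converges in law to $\Xi$, where $\mathbf 1=(1,\dots,1)$. Drive $\Xi$ by $B(tu)/\sqrt t$, and let $\mathcal K$ be its reflection term. Then $\Xi\cdot d\mathcal K=0$, and $q\cdot d\mathcal K\ge0$ for every vector $q$ with nondecreasing coordinates. Put $\mathbf e=(1,2,\dots,n)$ and fix $\varepsilon>0$.

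With probability tending to $1$, we have $\Xi_1(u)+\sqrt t\,u\ge-\varepsilon/2$ for all $u\le1$. On this event the point $\bar x=\sqrt t\,(\Xi+\varepsilon\mathbf e)+tu\mathbf 1$ has its first coordinate and all its gaps at least $\varepsilon\sqrt t/2$. So $\sqrt t\,(b_i(\bar x)-1)$ converges uniformly to the drift of $\Xi_i$. By (\ref{dissip}), the difference $\Upsilon=\hat x-\Xi-\varepsilon\mathbf e$ satisfies
\[
\tfrac12\,d|\Upsilon|^2\le o(1)|\Upsilon|\,du+\varepsilon\,\mathbf e\cdot d\mathcal K,\qquad|\Upsilon(0)|=\varepsilon|\mathbf e| .
\]
The law of $\mathcal K$ does not depend on $t$. Letting $t\to\infty$ and then $\varepsilon\to0$ gives the convergence. By Lemma \ref{lem:mono}(a), it also follows that $F_{\kappa,n}$ increases with $n$.

We next bound the effect of the other $N-n$ channels, uniformly in $z$. Take $s=t^{1/4}$ in (\ref{Ubounds}). By (\ref{meang}) and Lemma \ref{lem:one}(b),
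\[
\E U^{(N)}(z,t)\ge1-Q(z,t)-o(1).
\]
For $\delta>0$, (\ref{dual}) and Lemma \ref{lem:one}(a),(b) give
\[
\tfrac12\,\PP_z(0<Y_t\le\delta\sqrt t)\le Q(z,t)-Q(z,t+\delta\sqrt t)\le4\delta .
\]
So (\ref{Ubounds}) gives $\E U^{(n)}(z,t)\le1-Q(z,t)+8\delta+(\cosh\delta\sqrt t)^{-n\gamma}$. Under the coupling $U^{(n)}\ge U^{(N)}$, and we have shown that
\begin{equation}\label{Udiff}
\E\big[U^{(n)}-U^{(N)}\big]\le8\delta+e^{-n\kappa\delta}+o(1).
\end{equation}

Put $H=-(\ln g+2t)/(2\sqrt t)$. Since $g\ge e^{-2x_1}$, we have $H\le\hat x_1(1)$. Fix $h\in\mathbb R$ and $\varepsilon>0$, and take $z=e^{2t+2(h+\varepsilon)\sqrt t}$. On the event $\{H\le h,\ \hat x_1(1)\ge h+2\varepsilon\}$ we have
\[
W^{(N)}\ge\ln(1+zg)\ge2\varepsilon\sqrt t,\qquad W^{(n)}\le4ne^{-2\varepsilon\sqrt t}.
\]
On this event, therefore, $U^{(n)}-U^{(N)}\ge1-e^{-\kappa\varepsilon}-o(1)$. With (\ref{Udiff}) we obtain
\[
F_{\kappa,n}(h-\varepsilon)\le\liminf\PP(H\le h)\le\limsup\PP(H\le h)\le F_{\kappa,n}(h+2\varepsilon)+\frac{8\delta+e^{-n\kappa\delta}}{1-e^{-\kappa\varepsilon}} .
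\]
If $\kappa=\infty$, let $\delta\to0$ and $\varepsilon\to0$. If $\kappa<\infty$, take $\delta=n^{-1/2}$. The last term does not depend on $h$ and tends to $0$ as $n\to\infty$. So $\lim_nF_{\kappa,n}$ vanishes at $-\infty$ and defines a probability law, and $H$ converges to this law. This completes the proof of Theorem \ref{thm:all}.\qed

\section{Three-dimensional insulators}\label{sec:6}

\begin{proof}[Proof of Theorem \ref{thm:3d}]
We are in case (iv), and (\ref{ystar}) gives $2\ell_*=l_t+o(1)$. Since $G=\alpha(\ln g+2t)-2\ell_*-\alpha\ln4$ and $\alpha=\frac12\sqrt{2\ell_*/t}$, we have $\mathcal G_t=(1+o(1))G+o(1)$, with deterministic errors. It remains to show that all moments of $G$ stay bounded.

\emph{Upper tail.} For $\rho\ge0$,
\[
\PP(G>\rho)=\PP(z_{-\rho}\,g>1)\le2\,\E(1-e^{-z_{-\rho}g})\le2\Lambda(z_{-\rho}).
\]
Suppose first that $z_{-\rho}\ge1$, and write $z_{1-\rho}=\sinh^2y$. Then $y\le y_*+(1-\rho)/2\alpha+1$. Since $t-t'$ is bounded and $\alpha\to0$, for large $t$ we have
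\[
\frac{t'-y}{\sqrt{t'}}\ge\sqrt{2\ell_*}+\frac{\rho-2}{\sqrt{2\ell_*}} .
\]
By (\ref{tauber}), (\ref{wbounds}), Lemma \ref{lem:one}(a) and (\ref{ystar}),
\[
\Lambda(z_{-\rho})\le\frac{C\alpha}\gamma\,\frac{e^{-\ell_*-\rho}}{\sqrt{\ell_*}}\le Ce^{-\rho}.
\]
If $z_{-\rho}<1$, then $\Lambda(z_{-\rho})\le z_{-\rho}\,\E g\le z_{-\rho}^\alpha\,\E g\le e^{-\rho}e^{2\alpha t}\,\E g$. By (\ref{meang}), this is again at most $Ce^{-\rho}$.

\emph{Lower tail.} Let $1\le\rho\le\rho_1:=\sqrt{\ell_*}/8$, and apply Proposition \ref{prop:poisson} with $z=z_\rho$. Since $\tau\le Ct^{-\epsilon/2}$ and $\ell_*\asymp\ln t$, we have $\eta\le Ce^{-2\rho_1}$. By part (a) and (\ref{wscale}), there is $\sigma\in[\rho-1,\rho]$ with $D(z_\sigma)\le C\eta e^\rho\le Ce^{-\rho}$. By monotonicity and (\ref{intLambda}),
\[
\Lambda(z_\sigma)\ge\int_{\sigma-1}^\sigma\Lambda(z_u)\,du\ge ce^\rho .
\]
Part (c) now gives
\[
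\PP(G<-\rho)\le e\,\E e^{-z_\sigma g}\le Ce^{-\rho},\qquad1\le\rho\le\rho_1 .
\]
Beyond $\rho_1$ we use $g\ge e^{-2x_1}\ge e^{-2X_t}$, which follows from Lemma \ref{lem:mono}(a). It gives $-G\le2\alpha(X_t-t)+2\ell_*+1$. By (\ref{mckean}), $X_t$ is stochastically smaller than $R$, and $\|(R-t)_+\|_{L^k}\le C_k\sqrt t$. Hence $\|G_-\|_{L^k}\le C_k\ell_*$. By the Cauchy--Schwarz inequality,
\[
\E\big[|G|^k;\,G<-\rho_1\big]\le C_k\,\ell_*^k\,e^{-\rho_1/2}\to0 .
\]

All moments are therefore bounded, so they converge. The Gumbel law has variance $\pi^2/6$ and third cumulant $2\zeta(3)$. Thus $\Var(\ln g)\sim\frac{2\pi^2}3\,t/\ln t$ and $\langle-\ln g\rangle\sim2t$, and the two formulas in the theorem follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ansatz}]
The statement about (\ref{gdmpk}) is contained in Theorem \ref{thm:3d}. In the rest of the proof, averages refer to (\ref{ansatz}). Since $e^{-2x_1}\le g\le4Ne^{-2x_1}$, we must rule out that $x_1/t\to1$ in probability. We have
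\[
\partial_i\ln\tilde p=b_i(x)+\frac1{x_i}-\frac{x_i}t+\sum_{j\ne i}\frac{2x_i}{x_i^2-x_j^2}.
\]
The density vanishes on the walls of the chamber, so integration by parts produces no boundary terms.

Let $k=\lfloor t\rfloor$ and $\Sigma=\sum_{i\le k}x_i^2$. In the identity $\sum_{i\le k}\int\partial_i(x_i\tilde p)\,dx=0$, the pairs $i\le k<j$ contribute negative terms. Drop them, symmetrize the remaining pairs, and use $u\coth u\le1+u$. This gives
\[
\frac{\E\Sigma}t\le Ck^2+(1+\gamma k)\,\E\sum_{i\le k}x_i\le Ct^2+C\sqrt{t\,\E\Sigma}.
\]
Hence $\E\Sigma\le Ct^3$. Consequently there is a constant $C_1$ such that $x_{\lfloor k/2\rfloor}\le C_1t$ with probability at least $\frac12$.

Let $\chi\ge0$ be smooth, supported in $(\frac12,2)$ and equal to $1$ near $1$. From $\int\partial_1(\chi(x_1/t)\tilde p)\,dx=0$ and $b_1\le\coth2x_1$ we get
\[
\E\Big[\chi(x_1/t)\sum_{j>1}\frac{2x_1}{x_j^2-x_1^2}\Big]\le\E\Big[\chi(x_1/t)\Big(\coth2x_1+\frac1{x_1}-\frac{x_1}t\Big)\Big]+\frac Ct .
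\]
If $x_1/t\to1$ in probability, the right side tends to $0$. On the left, with probability at least $\frac12-o(1)$, each term with $j\le k/2$ is at least $1/(C_1^2t)$. So the left side stays bounded away from $0$, a contradiction.
\end{proof}

\section{Summary and conclusion}

For the two-parameter generalized DMPK equation with $0<\gamma\le1$, $t\to\infty$ and $N\gamma\to\infty$, we have determined the leading behavior of the conductance for every dependence of $\gamma$ on $t$. The log-normal law of a wire holds when $\gamma\gg t^{-1/2}$. A 3D insulator has $\gamma\asymp1/t$ and lies well inside the Gumbel region. There the conductance is set by the most transparent of many almost independent channels. The ensemble (\ref{ansatz}) keeps a level repulsion of order one as $\gamma\to0$, and this changes $\ln g$ at leading order.

These are statements about (\ref{gdmpk}). They do not decide whether the Anderson model has a fractional variance exponent, as proposed in \cite{SPO}. They do show that such an exponent cannot hold asymptotically for (\ref{gdmpk}) in the scaling (\ref{3d}). We have not treated couplings $K_{ij}$ that depend on the indices, the fluctuations in the self-averaging case (i), or the distribution at fixed $\gamma$ and $t$, which is the model proposed in \cite{MMW} for the critical point.

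\section*{Appendix}

We prove Lemma \ref{lem:one}.

(a) The drift of $X$ is at least $1$, so $X_t\ge t+B_t$.

(b) We have $\partial_tQ=2z(1+z)\,\partial_zp_t(z)\le0$. By (\ref{mckean}),
\begin{equation}\label{Qint}
Q(z,t)=\int_0^\infty k(u)\,\nu_t(u)\,du,\qquad k(u)=1-\sqrt{(1-z/\sinh^2u)_+},
\end{equation}
and $k=1$ on $(0,y]$. With $y_0=\min(y,t)$,
\[
-\partial_t\ln\nu_t(u)=\frac3{2t}+\frac{t^2-u^2}{2t^2}\le\frac3{2t}+v_++\frac{(y_0-u)_+}t .
\]
The function $h\mapsto\nu_t(y_0-h)e^{h^2/2t}$ is decreasing on $[0,y_0]$. Comparison with the half-normal law therefore gives
\[
\int_0^{y_0}(y_0-u)\,\nu_t(u)\,du\le\sqrt t\int_0^{y_0}\nu_t(u)\,du\le\sqrt t\,Q .
\]
This proves the first bound. The second follows from it, from (a), and from $a\bar\Phi(a)\le1$.

(c) By monotone convergence in (\ref{mckean}), with $\lambda=\sinh^2x$,
\[
\sqrt{2\pi}\,t^{3/2}e^{t/2}p_t(\lambda)\to\int_x^\infty\frac{u\,du}{\sqrt{\sinh^2u-\sinh^2x}}=\frac{\pi^2}4\,{}_2F_1\big(\tfrac12,\tfrac12;1;-\lambda\big).
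\]
The equality is Mehler's integral for the Legendre function of degree $-\frac12$ at $\cosh2x$ \cite[Section 7.4]{Leb}. The convergence is locally uniform, because the functions are monotone in $\lambda$ and the limit is continuous.

(d) Put $u=y+h$ in (\ref{Qint}). Then
\[
\nu_t(y+h)=\frac yt\,\frac{e^{-\ell}}{\sqrt{2\pi t}}\,\Big(1+\frac hy\Big)(1-e^{-2u})\,e^{vh-h^2/2t}.
\]
The hypotheses imply $v^2t\to\infty$ and $vy=v(1-v)t\to\infty$. Apart from the prefactor, the range $-y<h<0$ thus contributes $(1+o(1))/v$. For $h>0$ we have $k\le e^{-2h}$ and $k\to1-\sqrt{1-e^{-2h}}$. Since $v\le1$, dominated convergence applies. The total is
\[
\frac{1+o(1)}v+\int_0^\infty e^{vh}\big(1-\sqrt{1-e^{-2h}}\big)\,dh=\frac{A(v)+o(1)}v .
\]
Here we used that $1-\sqrt{1-e^{-2h}}$ is the probability that $-\frac12\ln(1-V^2)$ exceeds $h$.

(e) Let $X^x$ start at $x$ and be driven by $B$. Let $\tilde X$ start at $x+\varepsilon$ and be driven by $B_u-\varepsilon u/r$. As long as $\tilde X>X^x$, the difference decreases at rate at least $\varepsilon/r$. Hence $\tilde X_r\le X^x_r$. By the Cameron--Martin formula,
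\[
P_r\psi(x)\le\E\psi(\tilde X_r)=\E\big[\psi(X_r^{x+\varepsilon})\,e^{-\varepsilon B_r/r-\varepsilon^2/2r}\big].
\]
The Cauchy--Schwarz inequality and $\psi^2\le\psi$ give
\[
0\le P_r\psi(x)-P_r\psi(x+\varepsilon)\le\big(P_r\psi(x+\varepsilon)\big)^{1/2}\big(e^{\varepsilon^2/r}-1\big)^{1/2}.
\]
Divide by $\varepsilon$ and let $\varepsilon\to0$.\qed

\end{document}
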